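# HIGHER-ORDER MULTIPLIER RULES AND MARGINAL VALUES IN OPTIMIZATION WITH FINITELY MANY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a nonconvex problem with m constraints, first-order conditions may admit multipliers that are unrelated to marginal values. For continuous data on a normed space, we prove that every locally optimal solution is a saddle in a homological sense, of index at most m, of a norm-augmented Lagrangian. One Fritz John multiplier serves for all sufficiently small penalty parameters. Under a compactness assumption, and provided these multipliers are nonsingular and bounded, their closed convex hull contains every generalized gradient of the lower directional derivative of the optimal value function.

For data with a third-order Taylor expansion we also prove an algebraic rule. A single multiplier satisfies conditions of orders one, two and three on a subspace of codimension at most 16(m+1)², whatever the corank of the constraints. A polynomial example shows that no such rule of bounded codimension holds at order four.

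## 1. INTRODUCTION

We consider problems of the form

$$(1.1)\qquad \text{minimize } F(u,x)=f_0(x)+g(f(x)+u)\ \text{ over all } x\in X .$$

Here $X$ is a real normed space, $f_0:X\to R$ and $f:X\to R^m$ are continuous, $m\ge1$, and $g:R^m\to(-\infty,\infty]$ is a proper convex function. These assumptions are in force throughout. Taking $g$ to be an indicator gives nonlinear and conic programs with perturbed right-hand sides. The optimal value is denoted by $p(u)$ and the set of optimal solutions by $X(u)$.

Rockafellar [1] described the Clarke subgradient set $\partial p(u)$ through limits of saddle points of the quadratic augmented Lagrangian at nearby parameter values. From this he obtained a decreasing sequence of multiplier sets, defined by abstract conditions of orders $q=1,2,\dots$. He proposed that augmented Lagrangians be used to discover higher-order optimality conditions and to discard irrelevant multipliers from estimates of marginal values. Order two was developed in [2]. Irrelevant multipliers already occur in small polynomial programs [3, Example 2.7].

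At order two there is a satisfactory rule without any constraint qualification. By theorems of Arutyunov [4] and of Agrachev and Sarychev [5], [6, Ch. 20], some multiplier makes the Hessian of the Lagrangian nonnegative on a subspace whose codimension is bounded in terms of $m$ alone.

The higher-order open mapping theorems in [7]–[10] are of a different kind. Except in corank one, they assume that a regular zero or a suitable family of variations has been found. Boarotto, Monti and Palmurella [8, §1] point out the difficulty of finding an algebraic counterpart of the index condition even for cubic maps.

We establish two rules, each with a single multiplier and no constraint qualification. The first (§2) involves no Taylor expansion and is not confined to any order. It replaces the Morse index by the local homology of an augmented Lagrangian. Under the additional assumptions of §3 it bounds marginal values on both sides. The second (§4) extends the theorem on bounded codimension to order three. In §5 we show that this extension stops at order three, and that its multiplier cannot in general be obtained as a limit of nearby saddle points. We do not claim that our constants are optimal. At order two they are weaker than those of [4], [5].

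The following notation reduces both rules to questions about a single inclusion. Fix $u$ and $\bar x$ with $F(u,\bar x)$ finite. Put $k=m+1$, $\bar z=f(\bar x)+u$, and

$$\Phi(w)=\big(f_0(\bar x+w)-f_0(\bar x),\ f(\bar x+w)-f(\bar x)\big),$$

$$K=\{(\alpha,v)\in R^k\mid \alpha\ge g(\bar z-v)-g(\bar z)\}.$$

The set $K$ is convex and contains $0$, and

$$(1.2)\qquad (\alpha,-h)\in\Phi(w)+K\iff F(u+h,\bar x+w)\le F(u,\bar x)+\alpha .$$

Let $K^*$ be the cone of vectors $\lambda=(y_0,y)$ that are nonnegative on $K$. Its elements have $y_0\ge0$. One has $(1,y)\in K^*$ exactly when $y\in\partial g(\bar z)$, and $(0,y)\in K^*$ exactly when $y$ is normal to $\operatorname{dom} g$ at $\bar z$. Multipliers with $y_0=0$ are called *singular*.

The open ball of radius $\rho$ about $0$ in $X$ is $B_\rho$. Homology is singular homology with coefficients modulo 2.

## 2. HOMOLOGICAL SADDLE POINTS OF AUGMENTED LAGRANGIANS

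For $\lambda\in R^k$ and $\varepsilon>0$ set

$$(2.1)\qquad L_{\lambda,\varepsilon}(w)=\inf_{\kappa\in K}\big\{\langle\lambda,\Phi(w)+\kappa\rangle+\varepsilon|\Phi(w)+\kappa|\big\}.$$

By (1.2), this is a Fritz John version of the augmented Lagrangian of [1], with the norm in place of its square, as in the sharp Lagrangian of [11, Ch. 11]. Our penalty parameter will be small.

Let $\Gamma(\lambda,\varepsilon)$ be the open convex cone $\{b\mid\langle\lambda,b\rangle+\varepsilon|b|<0\}$. Define the open *descent sets*

$$D(\lambda,\varepsilon)=\{w\mid L_{\lambda,\varepsilon}(w)<0\}=\Phi^{-1}(\Gamma(\lambda,\varepsilon)-K),\qquad D(\lambda,\varepsilon,\rho)=D(\lambda,\varepsilon)\cap B_\rho .$$

Clearly

$$(2.2)\qquad D(\lambda,\varepsilon)\subset D(\lambda',\varepsilon')\quad\text{when}\quad \varepsilon'+|\lambda-\lambda'|\le\varepsilon .$$

Call an inclusion $D\subset D'$ *null* if $D'\neq\emptyset$ and every reduced cycle of dimension at most $m-1$ in $D$ bounds in $D'$. Call $\lambda\ne0$ *trivial* if for every $\varepsilon>0$ there is $\varepsilon'\in(0,\varepsilon]$ such that for every $\rho>0$ there is $\rho'\in(0,\rho]$ for which

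$$(2.3)\qquad D(\lambda,\varepsilon,\rho')\subset D(\lambda,\varepsilon',\rho)\quad\text{is null}.$$

The remaining nonzero vectors are the *homological multipliers*. They form a cone $\Lambda=\Lambda(\bar x)$, whose definition involves only the given $u$, $\bar x$ and $\lambda$.

We have $\Lambda\subset K^*$. Indeed, if $\lambda\notin K^*$, then $0\in D(\lambda,\varepsilon')$ for small $\varepsilon'$, and for small $\rho'$ the inclusion (2.3) factors through $B_{\rho'}$.

The idea that connectedness of level sets can replace convexity comes from topological minimax theory [12]–[14]. The passage from half-spaces to directions below is modelled on the Fourier–Sato transform [15], although we use only acyclic carriers. Vichery [16] has defined a homological subdifferential of a single function. Here the homology is that of a Lagrangian on the decision space, and its degree is bounded by the number of constraints.

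**THEOREM 1.** *Let $e\in R^k$ and $\rho>0$.*

*(a) If $\langle\lambda,e\rangle>0$ for all $\lambda\in\Lambda$, then $te\in\Phi(B_\rho)+K$ for all sufficiently small $t>0$.*

*(b) Suppose that for some $\delta>0$ one has $\langle\lambda,e\rangle>2\delta|\lambda|$ for all $\lambda\in\Lambda$. Let $e_0=\lim e_n$, where $t_ne_n\in\Phi(w_n)+K$, $t_n>0$ and $w_n\to0$. Then $t(e_0+e)\in\Phi(B_\rho)+K$ for some $t>0$.*

We prepare for the proof with two lemmas. Let the unit sphere $\mathbb S$ of $R^k$ be triangulated. A *lifting* over a subcomplex is an augmentation-preserving chain map $\phi$ from its simplicial chains to the singular chains of $\mathbb S\times X$, such that each $\phi(\sigma)$ is supported in $\sigma\times X$. The support of $\phi$ is the union of the supports of these chains. It is compact.

**LEMMA 1.** *Let $\phi$ be a lifting over all of $\mathbb S$, supported in $\mathbb S\times B_\rho$. Let $K'\subset R^k$ be convex and $b\in R^k$. Suppose that at every point $(\lambda,w)$ of the support*

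$$(2.4)\qquad \inf_{\kappa\in K'}\langle\lambda,\Phi(w)+\kappa-b\rangle<0 .$$

*Then $b$ is an interior point of $\Phi(B_\rho)+K'$.*

Proof: A finite partition of unity gives a continuous map $\kappa:R^k\times X\to K'$ such that, for every $b'$ near $b$, the map
$$G(\lambda,w)=\Phi(w)+\kappa(\lambda,w)-b'$$
satisfies $\langle\lambda,G(\lambda,w)\rangle<0$ on the support. There $G$ is homotopic in $R^k\setminus\{0\}$ to $(\lambda,w)\mapsto-\lambda$.

Let $\zeta$ be the sum of the chains $\phi(\sigma)$ over all $m$-simplices. By the acyclic carrier theorem, the cycle $\zeta$ projects to the fundamental class of $\mathbb S$. Hence $G_*\zeta\ne0$ in $H_m(R^k\setminus\{0\})$. But $\zeta$ bounds in $R^k\times B_\rho$, so $G$ has a zero in that set. ∎

**LEMMA 2.** *Let $\Delta\subset\mathbb S$ be a compact set of trivial vectors, and let $\varepsilon>0$. There are numbers $\varepsilon\ge\varepsilon_0\ge\dots\ge\varepsilon_m>2\eta>0$, and for each $\rho>0$ radii $0<\rho_0\le\dots\le\rho_m=\rho$, with the following property.*

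*Suppose the simplices have diameter less than $\eta$, and fix a point $\lambda_\sigma$ in each. Call a lifting controlled if, for every $j$-simplex $\sigma$ in its domain, $\phi(\sigma)$ is supported in $\sigma\times D(\lambda_\sigma,\varepsilon_j,\rho_j)$. Then a controlled lifting over any subcomplex, possibly empty, has a controlled extension over any further simplices lying within distance $2\eta$ of $\Delta$. On the support of a controlled lifting, (2.4) holds with $K'=K$ and $b=0$.*

Proof: Triviality is uniform near $\Delta$. To see this, take $\theta>0$ and $\lambda_0\in\Delta$, and let $\theta'\le\theta/2$ correspond to $\theta/2$ in the definition. For $|\lambda-\lambda_0|<\theta'/2$, (2.2) gives
$$D(\lambda,\theta)\subset D(\lambda_0,\theta/2),\qquad D(\lambda_0,\theta')\subset D(\lambda,\theta'/2).$$
By a finite covering, both $\varepsilon'$ and $\rho'$ in (2.3) can therefore be chosen independently of $\lambda$ in a neighborhood of $\Delta$. That neighborhood does not depend on $\rho$.

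Put $\varepsilon_{-1}=\varepsilon$. For $j=0,\dots,m$, let $\varepsilon_j$ be such a uniform choice corresponding to $\varepsilon_{j-1}/2$. Choose $\eta<\varepsilon_m/2$ so that all points within $2\eta$ of $\Delta$ lie in the neighborhoods just used. Choose the radii in descending order so that
$$D(\lambda,\varepsilon_{j-1}/2,\rho_{j-1})\subset D(\lambda,\varepsilon_j,\rho_j)$$
is null for these $\lambda$ and $j=0,\dots,m$, with an auxiliary radius $\rho_{-1}$.

Vertices can be lifted because $D(\lambda,\varepsilon_0,\rho_0)\neq\emptyset$. Suppose the boundary of a $j$-simplex $\sigma$ has been lifted. By (2.2), $\phi(\partial\sigma)$ is a reduced cycle in $\sigma\times D(\lambda_\sigma,\varepsilon_{j-1}/2,\rho_{j-1})$. Since $\sigma$ is contractible, it bounds a chain of the required kind. The last assertion follows from $D(\lambda_\sigma,\varepsilon_j)\subset D(\lambda,\eta)$ for $\lambda\in\sigma$. ∎

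Proof of Theorem 1: (a) Apply Lemma 2 with $\varepsilon=1$ and $\Delta=\{\lambda\in\mathbb S\mid\langle\lambda,e\rangle\le0\}$. Let $M_1$ be the subcomplex generated by the simplices meeting $\Delta$. Let $M_2$ be generated by those meeting $M_1$, and let $M_3$ consist of those disjoint from $M_1$. Then $M_2\cup M_3=\mathbb S$, and $M_2$ lies within $2\eta$ of $\Delta$. There is $c>0$ with $\langle\lambda,e\rangle\ge c$ on every simplex not belonging to $M_1$.

Choose a controlled lifting over $M_1$. By compactness, (2.4) holds on its support with $K'=K$ and $b=te$ for all small $t>0$. Fix such a $t$, and take $\rho^*\le\rho_0$ with $|\Phi|<tc$ on $B_{\rho^*}$.

Lift over $M_2\cap M_3$ by Lemma 2 with $\rho^*$ in place of $\rho$. This lifting is also controlled for the original radii. The two liftings together therefore have a controlled extension over $M_2$. Finally, extend over the rest of $M_3$, with $\phi(\sigma)$ in the contractible set $\sigma\times B_{\rho^*}$.

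Over a simplex not in $M_1$ we have $\langle\lambda,te\rangle\ge tc$, and either the lifting is controlled or $|\Phi(w)|<tc$. So (2.4) holds everywhere, and Lemma 1 applies.

(b) Put $\hat e=e_0+e$. Apply Lemma 2 with
$$\Delta=\{\lambda\in\mathbb S\mid\langle\lambda,e\rangle\le2\delta\},\qquad \varepsilon=\delta/(2+2|e_0|),$$
and with simplices of diameter also less than $\delta/(1+|e|+|\hat e|)$.

Let $M_0$ consist of the simplices on which $\langle\lambda,e_0\rangle\le-\delta$. For large $n$ we have $w_n\in D(\lambda,\varepsilon,\rho_0)$ for all $\lambda\in M_0$. Thus $\phi(\sigma)=\sigma\times\{w_n\}$ is a controlled lifting over $M_0$. Extend it in a controlled way over the simplices contained in $\Delta$, and then over each remaining simplex within $\sigma\times B_\rho$.

A simplex that is not contained in $\Delta$ and meets $\{\langle\lambda,\hat e\rangle\le0\}$ belongs to $M_0$, by the bound on its diameter. Hence $\langle\lambda,\hat e\rangle>0$ on the remaining simplices. So (2.4) holds everywhere with $b=0$ and $K'=K-R_+\hat e$. By Lemma 1, $\tau\hat e\in\Phi(B_\rho)+K-R_+\hat e$ for small $\tau>0$, which proves (b). ∎

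**COROLLARY 1.** *If $\bar x$ is locally optimal in (1.1), then $\Lambda(\bar x)\neq\emptyset$. Every $\lambda\in\Lambda(\bar x)$ has the following property. For all sufficiently small $\varepsilon>0$, and all sufficiently small $\rho>0$ depending on $\varepsilon$,*

$$(2.5)\qquad H_j\big(B_\rho,\ \{w\in B_\rho\mid L_{\lambda,\varepsilon}(w)<L_{\lambda,\varepsilon}(0)\}\big)\ne0\quad\text{for some } j\in\{0,\dots,m\}.$$

Proof: If $\Lambda$ were empty, Theorem 1(a) with $e=(-1,0)$ would contradict local optimality, by (1.2). For $\lambda\in\Lambda\subset K^*$ we have $L_{\lambda,\varepsilon}(0)=0$. The inclusion (2.3) factors through $D(\lambda,\varepsilon',\rho')$. When it fails to be null, that set is empty or has nonzero reduced homology in a degree at most $m-1$. This is (2.5). ∎

Degree $j=0$ means that $\bar x$ locally minimizes the augmented Lagrangian, as in convex programming. For $m=1$ the only other possibility is a mountain pass, where the descent set is locally disconnected.

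## 3. ESTIMATES FOR MARGINAL VALUES

At a point where $p$ is finite, consider the marginal values

$$p^+(u;h)=\limsup_{t\downarrow0}\frac{p(u+th)-p(u)}t,\qquad dp(u)(h)=\liminf_{t\downarrow0,\ h'\to h}\frac{p(u+th')-p(u)}t .$$

Put $\Lambda_1(x)=\{y\mid(1,y)\in\Lambda(x)\}$ and $\Theta(u)=\bigcup_{x\in X(u)}\Lambda_1(x)$. For lower estimates we need the compactness assumption of [1]:

(3.1) $F$ is lower semicontinuous, and for each $\alpha\in R$ the sets $\{x\mid F(u',x)\le\alpha\}$, for $u'$ near $u$, lie in a common compact subset of $X$.

**THEOREM 2.** *Let $p(u)$ be finite.*

*(a) If $\bar x\in X(u)$ and $\langle y,h\rangle<0$ for every $(0,y)\in\Lambda(\bar x)$, then*

$$(3.2)\qquad p^+(u;h)\le\sup\{\langle y,h\rangle\mid y\in\Lambda_1(\bar x)\}.$$

*(b) Assume (3.1). Suppose that no $x\in X(u)$ has a singular homological multiplier and that $\Theta(u)$ is bounded. Then $dp(u)$ is finite, $dp(u)(0)=0$, and for all $h,h'$*

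$$(3.3)\qquad dp(u)(h+h')\le dp(u)(h)+\sup\{\langle y,h'\rangle\mid y\in\Theta(u)\}.$$

*Thus $dp(u)$ is Lipschitz continuous, and all its Clarke subgradients lie in $\operatorname{cl\,co}\Theta(u)$.*

Proof: For (a), take $\alpha$ greater than the supremum and apply Theorem 1(a) to $e=(\alpha,-h)$.

For (b), note that $\Theta(u)\neq\emptyset$ by (3.1) and Corollary 1. Take real numbers $\alpha>dp(u)(h)$ and $\alpha'>\sup_{y\in\Theta(u)}\langle y,h'\rangle$. There are $t_n\downarrow0$, $h_n\to h$ and $x_n$ with
$$F(u+t_nh_n,x_n)\le p(u)+t_n\alpha .$$
By (3.1) we may suppose $x_n\to\bar x\in X(u)$. The hypotheses on the multipliers allow us to apply Theorem 1(b) at $\bar x$, with $e_0=(\alpha,-h)$ and $e=(\alpha',-h')$. We obtain $w_j\to0$ and $s_j>0$ with

$$(3.4)\qquad F(u+s_j(h+h'),\bar x+w_j)\le p(u)+s_j(\alpha+\alpha').$$

If a subsequence of $s_j$ tends to $0$, this gives $dp(u)(h+h')\le\alpha+\alpha'$. Otherwise $s_j\ge s>0$, and the vectors $\kappa_j=s_j(e_0+e)-\Phi(w_j)\in K$ satisfy $\kappa_j/s_j\to e_0+e$. By convexity $t\kappa_j/s_j\in K$ for $0<t\le s$. Then (1.2) with $w=0$ gives the same inequality.

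For $h=h'=0$, (3.4) forces $\alpha+\alpha'\ge0$. Hence $dp(u)(0)=0$. Taking first $h=0$ and then $h'=-h$ shows that $dp(u)$ is finite, and (3.3) follows. ∎

**COROLLARY 2.** *Under the hypotheses of Theorem 2(b),*

$$\inf_{x\in X(u)}\ \inf_{y\in\Lambda_1(x)}\langle y,h\rangle\ \le\ dp(u)(h)\ \le\ p^+(u;h)\ \le\ \inf_{x\in X(u)}\ \sup_{y\in\Lambda_1(x)}\langle y,h\rangle .$$

*In particular, $p$ is directionally differentiable at $u$ if each $\Lambda_1(x)$, $x\in X(u)$, is a singleton.*

Proof: Use (3.3) with $h'=-h$, together with (3.2). ∎

These bounds have the form of those of Gauvin and Tolle [17], but they need no derivatives. The next theorem shows that for smooth data they use a subset of the usual multipliers, and that terms of any order can reduce this subset. We write $\lambda\Phi$ for $\langle\lambda,\Phi(\cdot)\rangle$. The *index* of a quadratic form is the supremum of the dimensions of the subspaces on which it is negative definite.

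**THEOREM 3.** *(a) If $\Phi$ is $C^1$ near $0$ and $\lambda\in\Lambda$, then $\lambda\Phi'(0)=0$.*

*(b) If $\Phi$ is $C^2$ near $0$ and $\lambda\in\Lambda$, then $\lambda\Phi''(0)$ has index at most $2m$ on $\ker\Phi'(0)$.*

*(c) Let $X=R^n$ and $q\ge2$. Suppose that $\Phi$ is $C^q$ near $0$ and that its derivatives of order less than $q$ vanish there. Let $P$ be its Taylor form of degree $q$. Let $\lambda\in K^*\setminus\{0\}$ be such that $\nabla(\lambda P)\neq0$ at all nonzero zeros of $\lambda P$. Then $\lambda\in\Lambda$ if and only if $\{w\mid |w|=1,\ \lambda P(w)<0\}$ is empty or has nonzero reduced homology in some degree at most $m-1$.*

Proof: We use repeatedly that a point of $D(\lambda,\varepsilon)$ stays in that set when its image under $\Phi$ changes by an element of $\Gamma(\lambda,\varepsilon)$.

(a) Suppose $\lambda\Phi'(0)v<0$ with $|v|=1$. For small $\varepsilon'$ and $\rho$ we have $\Phi'(w)v\in\Gamma(\lambda,\varepsilon')$ on $B_\rho$. For small $\rho'$, translation by $\tau v$, $0\le\tau\le\rho/2$, keeps $D(\lambda,\varepsilon,\rho')$ inside $D(\lambda,\varepsilon',\rho)$. It ends in a ball about $\rho v/2$ contained in that set. So $\lambda$ is trivial.

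(b) Suppose the form is negative definite on a subspace $E\subset\ker\Phi'(0)$ of dimension $2m+1$, with unit sphere $S_E$. For small $\varepsilon'$ and $\rho$ we have $\Phi''(w)(v,v)\in\Gamma(\lambda,\varepsilon')$ for all $w\in B_\rho$ and $v\in S_E$. In particular $(\rho/2)S_E+B_{\rho'}\subset D(\lambda,\varepsilon',\rho)$ for small $\rho'$.

A reduced cycle of dimension at most $m-1$ in $D(\lambda,\varepsilon,\rho')$ is carried by a continuous map $s\mapsto w(s)$ from a finite polyhedron of that dimension. The nonsurjective linear maps $E\to R^k$ have codimension $m+1$. Hence the family $\Phi'(w(s))|_E$ can be uniformly approximated by a continuous family of surjections. Their kernels form a bundle of rank $m$, which has a nowhere vanishing section. We thus obtain a continuous $v(s)\in S_E$ with $\Phi'(w(s))v(s)$ as small as we wish.

By Taylor's formula and compactness, $w(s)+\tau v(s)$ then stays in $D(\lambda,\varepsilon',\rho)$ for $0\le\tau\le\rho/2$. At $\tau=\rho/2$, shrink $w(s)$ to $0$. The cycle now lies in a sphere of dimension $2m$, where it bounds. So $\lambda$ is trivial.

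(c) Choose $\gamma>0$ so that the spherical gradient of $\lambda P$ does not vanish where $|w|=1$ and $|\lambda P|\le2\gamma$. Let
$$G_\pm=\{w\mid 0<|w|<\rho,\ \lambda P(w)<\pm\gamma|w|^q\}.$$
For all small $\varepsilon$ and $\rho$ we have $G_-\subset D(\lambda,\varepsilon,\rho)\subset G_+$. The second inclusion uses $\lambda\in K^*$.

Multiply the negative spherical gradient by a cutoff equal to 1 where $|\lambda P|\le\gamma$ and to 0 where $|\lambda P|\ge2\gamma$. Extend this field homogeneously. Along its flow the velocity of $\Phi$ lies in $\Gamma(\lambda,\varepsilon)\cup\{0\}$, again for small $\varepsilon$ and $\rho$. The flow therefore preserves both $G_-$ and $D(\lambda,\varepsilon,\rho)$, and it carries $G_+$ into $G_-$ in finite time.

Thus $G_-\subset D(\lambda,\varepsilon,\rho)$ is a homotopy equivalence. For small parameters the inclusions (2.3) are consequently homotopy equivalences between spaces having the homotopy type of the set in the statement. ∎

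## 4. A MULTIPLIER RULE OF THIRD ORDER

In this section we assume that

$$(4.1)\qquad \Phi(w)=Aw+Q_0(w)+C_0(w)+o(|w|^3),$$

where $A$, $Q_0$ and $C_0$ are bounded homogeneous polynomial maps of degrees 1, 2 and 3. The same letters denote the associated symmetric multilinear maps. Let $\mathcal R$ be the range of $A$, let $\pi$ be the orthogonal projection onto $\mathcal R^\perp$, and put $Q=\pi Q_0$ and $C=\pi C_0$.

A nonzero $\lambda\in K^*\cap\mathcal R^\perp$ is a *third-order multiplier* if there is a closed subspace $V\subset\ker A$, of codimension at most $16k^2$ in $X$, such that

$$(4.2)\qquad \lambda Q(w)\ge0\quad\text{for all } w\in V,$$

$$(4.3)\qquad \lambda C(w_j)\to0\quad\text{for every bounded sequence } w_j\in V \text{ with } Q(w_j)\to0 .$$

In finite dimensions, (4.3) says that the third derivative of the Lagrangian vanishes on the cone $\{w\in V\mid Q(w)=0\}$. In general it gives, for each $\varepsilon>0$, a bound $|\lambda C(w)|\le(\varepsilon/2)|w|^3+M_\varepsilon|w||Q(w)|$ on $V$. Since $|Q(w)|\le|\Phi(w)|+O(|w|^3)$, it follows that

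$$(4.4)\qquad \lambda\Phi(w)+\varepsilon|\Phi(w)|\ge-\varepsilon|w|^3\quad\text{for all } w\in V \text{ near } 0 .$$

Thus $\bar x$ minimizes the penalized Lagrangian to third order on $\bar x+V$.

**THEOREM 4.** *Assume (4.1), and let $K$ be any convex subset of $R^k$ containing $0$. Suppose $\langle\lambda,e\rangle>0$ for every third-order multiplier $\lambda$. Then there are a constant $M$ and a polytope $\Pi$ in the cone generated by $K$ such that, for all small $t>0$, the equation*

$$(4.5)\qquad \Phi(w)+t\kappa=te$$

*has a solution with $|w|\le Mt^{1/3}$ and $\kappa\in\Pi$.*

Note that $t\Pi\subset K$ for small $t$. With $K=\{0\}$, the theorem is a solvability criterion for equations of arbitrary corank, stated entirely in terms of multipliers.

The *slice rank* of a cubic form is the least codimension of a subspace on which it vanishes. It plays the part of the index in the next lemma. For $s=0$ that lemma is the regular zero lemma of [6, Ch. 20]. For $d=0$ it reduces to a familiar use of the Borsuk–Ulam theorem. The mixed case is the one we need. The incidence space in the proof is Agrachev's [18], and the comparison of slice rank with singular sets follows Kazhdan, Lampert and Polishchuk [19].

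**LEMMA 3.** *Let $Y$ be a real vector space, let $Q:Y\to R^d$ be quadratic and $C:Y\to R^s$ cubic, and let $l=d+s\ge1$. Suppose that $\mu Q$ has index at least $l$ for all $\mu\ne0$, and that $\nu C$ has slice rank at least $2l$ for all $\nu\neq0$. Then, on some finite-dimensional subspace, $(Q,C)$ has a zero at which its derivative is surjective.*

Proof: We first reduce to $Y=R^n$. Suppose that for some $\nu\ne0$ every finite-dimensional $E$ contains a subspace $T_E$ of codimension less than $2l$ on which $\nu C$ vanishes. Take an ultrafilter on the finite-dimensional subspaces that refines their ordering by inclusion. For fixed $E$, the spaces $T_{E'}\cap E$ converge along it to a subspace of $E$. These limits increase with $E$. Their union has codimension less than $2l$ in $Y$, and $\nu C$ vanishes on it, a contradiction.

So the hypothesis for each unit $\nu$ holds on a finite-dimensional subspace, as does that for each unit $\mu$. On that subspace it is an open condition. By compactness one subspace serves for all $\mu$ and $\nu$.

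Next, the critical set of $\psi=\mu Q+\nu C$ has codimension at least $2l$ whenever $(\mu,\nu)\neq0$. If $\nu=0$, this holds because $\mu Q$ has rank at least $2l$. If $\nu\neq0$, let $T$ be the tangent space at a smooth point $w$ of maximal dimension. Differentiate $\nabla\psi=0$ twice along a curve in the critical set with velocity $v\in T$ and acceleration $a$. This gives
$$\psi''(w)(v,\cdot)=0,\qquad \psi'''(v,v,\cdot)+\psi''(w)(a,\cdot)=0 .$$
Evaluation at $v$ yields $\nu C(v)=0$. Hence $T$ has codimension at least $2l$.

As $(\mu,\nu)$ ranges over a sphere of dimension $l-1$, the closed semialgebraic set $\Sigma$ where $(Q,C)'$ is not surjective has codimension at least $l+1$. Put $U=R^n\setminus\Sigma$ and $Z=U\cap Q^{-1}(0)$. We claim that

$$(4.6)\qquad Z\ne\emptyset\quad\text{and}\quad\tilde H_j(Z)=0\ \text{ for } j\le s-1 .$$

We use the duality $H_j(\mathcal M,\mathcal M\setminus P)\cong H_c^{\dim\mathcal M-j}(P)$ for a closed subset $P$ of a manifold $\mathcal M$ [20]. It gives $H_j(O,O\setminus\Sigma)=0$ for $j\le l$ and every open $O\subset R^n$. In particular $\tilde H_j(U)=0$ for $j\le l-1$, which proves (4.6) if $d=0$.

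Let $d\ge1$. Each set $\{\mu Q>0\}$ has the homotopy type of a sphere of dimension at least $l-1$. So $U_\mu=U\cap\{\mu Q>0\}$ satisfies $H_j(R^n,U_\mu)=0$ for $j\le l-1$. Equivalently, $H^i_c(R^n\setminus U_\mu)=0$ for $i>n-l$. Put
$$\Omega=\{(\mu,w)\in S^{d-1}\times R^n\mid w\in U_\mu\}.$$
The Leray spectral sequence with compact supports, for the projection to $S^{d-1}$, shows that the complement of $\Omega$ has $H_c^i=0$ for $i>n-l+d-1$. By duality, $H_j(S^{d-1}\times R^n,\Omega)=0$ for $j\le l-1$.

The projection $\Omega\to U\setminus Z$ has open hemispheres as fibers, and $w\mapsto(Q(w)/|Q(w)|,w)$ is a homotopy inverse to it. Therefore $Q/|Q|:U\setminus Z\to S^{d-1}$ is bijective on reduced homology in degrees at most $l-2$ and surjective in degree $l-1$.

Since $Q$ is a submersion on $U$, the Thom isomorphism gives
$$H_j(Z)\cong H_{j+d}(U,U\setminus Z)\longrightarrow\tilde H_{j+d-1}(U\setminus Z)\longrightarrow\tilde H_{j+d-1}(S^{d-1}).$$
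Both arrows are bijective for $0\le j\le s-1$ and surjective for $j=s$. This proves (4.6).

If $s=0$ we are done. Otherwise we use the homological Borsuk–Ulam theorem [21]: a space with an involution that satisfies (4.6) has no equivariant map to $S^{s-1}$. The set $Z$ is symmetric and $C$ is odd, so $C$ has a zero on $Z$. ∎

The next lemma uses the maximal rank argument of Flanders [22].

**LEMMA 4.** *A cubic form $c$ of slice rank $r$ vanishes on the common kernel of at most $3r$ functionals of the form $c(a,b,\cdot)$.*

Proof: Let $c$ vanish on a subspace $T$ of codimension $r$. For $a\in T$, the bilinear form $c(a,\cdot,\cdot)$ vanishes on $T\times T$ and so has rank at most $2r$. Choose $a\in T$ giving the maximal rank. The radical $T'$ of this form is the common kernel of at most $2r$ functionals $c(a,b,\cdot)$.

If $c(a',x,x)\neq0$ for some $a'\in T$ and $x\in T'$, then $a+\tau a'$ gives a larger rank for small $\tau\neq0$. Hence the functionals $c(x,x',\cdot)$ with $x,x'\in T'$ vanish on $T\cap T'$. Their restrictions to $T'$ are therefore spanned by at most $r$ of them. On the common kernel of these in $T'$, the form $c$ vanishes. ∎

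Proof of Theorem 4: Let $J:\mathcal R\to X$ be a linear right inverse of $A$, and put
$$X_0=\{w\in\ker A\mid Q(w,Jr)=0\ \text{ for all } r\in\mathcal R\}.$$
This closed subspace has codimension at most $\dim\mathcal R\,(1+\dim\mathcal R^\perp)\le k^2$.

*Step 1: Regularization.* Let $\tilde X$ be the space of bounded sequences in $X_0$, containing $X_0$ as the constant sequences. Extend $Q$ and $C$ to $\tilde X$ by limits along a fixed nonprincipal ultrafilter $\mathcal U$. Call a functional on $\tilde X$ *admissible* if it has the form $x\mapsto\lim_{\mathcal U}\varphi_n(x_n)$, with $(\varphi_n)$ bounded in $X_0^*$. The components of $Q(a,\cdot)$ and $C(a,b,\cdot)$ are admissible.

We now combine facial reduction [23] with the removal of forms of low rank, as in [24]. For a subspace $Y\subset\tilde X$ let
$$l=\dim\operatorname{span}Q(Y)+\dim\operatorname{span}C(Y).$$
Start with $Y=\tilde X$ and repeat the following operations as long as either is possible.

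(i) Suppose $\mu Q$ has index less than $l$ on $Y$ for some nonzero $\mu\in\operatorname{span}Q(Y)$. The $\mu Q$-orthogonal complement of a maximal negative definite subspace is cut out by fewer than $l$ admissible functionals, and $\mu Q\ge0$ on it. Replace $Y$ by the zero set of $\mu Q$ in this complement, which is a subspace.

(ii) Suppose $\nu C$ has slice rank less than $2l$ on $Y$ for some nonzero $\nu\in\operatorname{span}C(Y)$. Replace $Y$ by the subspace given by Lemma 4. This uses at most $3(2l-1)$ admissible functionals.

Each operation lowers $l$, which is initially at most $2k$. The process therefore stops, having used at most $\sum_{l=1}^{2k}3(2l-1)=12k^2$ functionals. The final $Y$ contains every $x\in\tilde X$ that is annihilated by these functionals and has $Q(x)=0$. Let $S=\operatorname{span}C(Y)$, and let $V_1$ be the common kernel of the functionals in $X_0$. We claim:

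(4.7) if $w_j\in V_1$ is bounded, $Q(w_j)\to0$ and $C(w_j)\to v$, then $v\in S$.

Let $j(n)$ be the largest $j\le n$ such that $|\varphi_n(w_j)|<1/j$ for each functional used, with $j(n)=1$ if there is none. Since $w_j\in V_1$, we have $j(n)\to\infty$ along $\mathcal U$. The sequence $x=(w_{j(n)})$ is then annihilated by all the functionals, and $Q(x)=0$. Thus $x\in Y$ and $v=C(x)\in S$.

*Step 2: Variations of third order.* If $l\ge1$, Lemma 3 applies on the final $Y$, with targets $\operatorname{span}Q(Y)$ and $S$. Let $W$ be spanned by the resulting zero and by $l$ vectors on whose span the derivative is invertible. If $l=0$, let $W=\{0\}$.

By the inverse function theorem and homogeneity, on any bounded subset of $S$ there is a bounded continuous map $\omega$ into $W$ with

$$(4.8)\qquad Q(\omega(a))=0,\qquad C(\omega(a))=a .$$

Let $V_2=\{z\in V_1\mid Q(z,W)=0\}$. Its codimension in $X$ is at most $k^2+12k^2+k(2k+1)$.

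*Step 3: Variations of second order.* Let $T=\mathcal R^\perp\cap S^\perp$, with orthogonal projection $\pi_T$. Suppose $\lambda\in T\cap K^*$ is nonzero and $\lambda Q$ has index less than $k$ on $V_2$. Then (4.2) holds on a closed subspace $V\subset V_2$ of codimension at most $15k^2+2k-1\le16k^2$ in $X$. Condition (4.3) holds by (4.7). So $\lambda$ is a third-order multiplier.

Consequently each unit vector $\lambda\in T$ satisfies one of three open conditions: $\lambda Q$ has index at least $k$ on $V_2$; or $\langle\lambda,\kappa\rangle<0$ for some $\kappa\in K$; or $\langle\lambda,e\rangle>0$. By compactness, one finite-dimensional $E\subset V_2$ and finitely many $\kappa_i\in K$ suffice for all $\lambda$. For $z\in E$ and $\xi_i,\tau\in R^k$ put
$$\Psi(z,\xi)=\pi_T\Big[Q(z)+\sum_i|\xi_i|^2\kappa_i\Big],\qquad G(z,\xi,\tau)=\Psi(z,\xi)-|\tau|^2\pi_Te .$$
For every nonzero $\lambda\in T$, the form $\lambda G$ has index at least $k$.

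Suppose $T\ne\{0\}$. By Lemma 3, $G$ has a regular zero. It therefore takes the value $\delta\pi_Te$ at a regular point for some $\delta>0$. At that point $\Psi=(\delta+|\tau|^2)\pi_Te$. Euler's identity puts $\pi_Te$ in the range of $\Psi'$, so $\Psi'$ is itself surjective. After rescaling, $\Psi$ takes the value $\pi_Te$ at a regular point.

Hence, on a small closed ball $\mathbb B$ about $e$, there are continuous maps $z(b)\in E$ and $\kappa(b)\in\Pi$, where $\Pi$ is a polytope in the cone generated by the $\kappa_i$, such that $\pi_T[Q(z(b))+\kappa(b)]=\pi_Tb$. If $T=\{0\}$, take both maps to be zero. In either case
$$a(b):=\pi(b-\kappa(b))-Q(z(b))\in S .$$

*Step 4: Solving the equation.* Let $\omega_n(b)\in X_0$ be the $n$th term of the sequence $\omega(a(b))$. Since $W$ and $E$ are finite-dimensional, $\omega_n(b)$ is continuous in $b$ and uniformly bounded. For the same reason, the quantities
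$$Q(\omega_n(b)),\qquad Q(\omega_n(b),z(b)),\qquad C(\omega_n(b))-a(b)$$
tend to zero along $\mathcal U$ uniformly in $b$. Given $t>0$, choose $n$ so that all three have norm at most $t$ on $\mathbb B$. Put
$$x=t^{1/3}\omega_n(b)+t^{1/2}z(b)\in X_0 .$$
Then, uniformly in $b$,
$$Q(x)+C(x)=t\,[Q(z(b))+a(b)]+o(t)=t\,\pi(b-\kappa(b))+o(t).$$

To correct the component in $\mathcal R$, set $w_t(b)=x+J(r_1+r_2)$, where
$$r_1=-(I-\pi)Q_0(x),\qquad r_2=(I-\pi)\big[t(b-\kappa(b))-2Q_0(x,Jr_1)-C_0(x)\big].$$
Here $r_1=O(t^{2/3})$ and $r_2=O(t)$. Also $Q(x,Jr_1)=0$, because $x\in X_0$. By (4.1),
$$\Phi(w_t(b))=r_1+r_2+Q_0(x)+2Q_0(x,Jr_1)+C_0(x)+o(t)=t(b-\kappa(b))+o(t).$$
The continuous maps $b\mapsto t^{-1}\Phi(w_t(b))+\kappa(b)$ thus converge uniformly to the identity on $\mathbb B$. By Brouwer's theorem they take the value $e$ for all small $t$. This is (4.5). ∎

**COROLLARY 3.** *Assume (4.1). If $\bar x$ is locally optimal in (1.1), then a third-order multiplier exists. If $\bar x\in X(u)$, then Theorem 2(a) holds with third-order multipliers in place of homological ones.*

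Proof: Apply Theorem 4 and (1.2), first with $e=(-1,0)$ and then with $e=(\alpha,-h)$. ∎

**COROLLARY 4.** *Assume (4.1) at $\bar x\in X(u)$, and suppose $p$ is Lipschitz continuous near $u$. Then there is $y\in\partial p(u)$ such that $(1,y)$ is a third-order multiplier at $\bar x$.*

Proof: Let $K_1=\{(\alpha,h)\mid\alpha+\langle y,h\rangle\ge0\ \text{for all } y\in\partial p(u)\}$. Then $K_1^*$ is the cone generated by $\{1\}\times\partial p(u)$, and $(K+K_1)^*=K^*\cap K_1^*$.

If the assertion fails, Theorem 4 applies to $K+K_1$ and $e=(-1,0)$. It gives bounded $(\alpha_t,h_t)\in K_1$ with $p(u+th_t)\le p(u)-t(1+\alpha_t)$. Along a sequence $t\downarrow0$ on which $h_t\to h$, we obtain
$$\liminf\frac{p(u)-p(u+th_t)}t\ \ge\ 1+\max_{y\in\partial p(u)}\langle y,-h\rangle .$$
This is impossible, since the maximum is the Clarke directional derivative of $p$ at $u$ in the direction $-h$. ∎

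Remark. Third-order multipliers are actual obstructions. Suppose $\lambda$ is one, with subspace $V$, and $\langle\lambda,e\rangle<0$. Then the conclusion of Theorem 4 fails on the finite-codimensional subspace $(V\cap X_0)+J\mathcal R$. Indeed, solutions $w=v+Jr$ of (4.5) with $|w|=O(t^{1/3})$ would have $r=O(t^{2/3})$ and $Q(v)=O(t)$. Then (4.2) and (4.3) would give $\lambda\Phi(w)\ge o(t)$, contrary to (4.5).

## 5. THE SCOPE OF THE TWO RULES

In the first two examples $m=1$, $g=|\cdot|$, $u=0$ and $\bar x=0$. Both can be rewritten as polynomial programs with two inequality constraints satisfying the Mangasarian–Fromovitz condition. In both, $A=0$ and $Q=0$, so the conditions of orders one and two admit every $\lambda=(1,y)$ with $|y|\le1$.

**Example 1: No rule of bounded codimension holds at order four.** Let $x=(\xi,\eta)\in R^n\times R^n$ with $n\ge2$. Write $a=|\xi|^2$ and $b=|\eta|^2$, and put
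$$f=a^2-b^2,\qquad f_0=2ab-\tfrac12(a^2+b^2).$$
Then $f_0+\frac12|f|=2ab-\min(a,b)^2\ge ab$, and both sides vanish when $ab=0$. It follows that $X(0)=\{0\}$, that (3.1) holds, and that $p(u)=-|u|/2$. The Lagrangian is
$$f_0+yf=(y-\tfrac12)a^2+2ab-(y+\tfrac12)b^2 .$$
Whatever the value of $y$, it is negative away from $0$ on one of the two factors $R^n$.

Every subspace of codimension less than $n$ therefore contains a vector $w$ with $\lambda\Phi(w)<0$, while $\Phi(tw)=t^4\Phi(w)$. So (4.4) with $|w|^4$ in place of $|w|^3$ fails on that subspace for small $\varepsilon$. Since $n$ is arbitrary, no bound depending only on $m$ is possible. With a Hilbert space of infinite dimension in place of $R^n$, it fails on every subspace of finite codimension.

The homological rule remains effective here. On the sphere $a+b=1$ the Lagrangian is a concave quadratic function of $a$, with values $-y-\frac12$, $\frac14$ and $y-\frac12$ at $a=0$, $\frac12$ and $1$. Its negative set has two components when $|y|<\frac12$. It is nonempty and connected when $\frac12<|y|\le1$. Theorem 3(c) gives
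$$\operatorname{cl}\Theta(0)=[-\tfrac12,\tfrac12]=\partial p(0).$$
Thus the terms of order four remove every multiplier outside $\partial p(0)$, and the subgradient estimate of Theorem 2(b) is exact at the origin.

**Example 2: Third-order multipliers need not be limits of saddle points.** Let $x=(\xi,\eta,w)\in R\times R\times R^n$. Write $a=\xi^2$ and $b=\eta^2$, and put
$$f=a^3-b^3+\sum_i w_i^3,\qquad f_0=-\tfrac12(a^3+b^3)+ab(a+b)+(a+b)|w|^2+|w|^4 .$$
Since $\min(|a^3-b^3|,|w|^3)\le(a+b)|w|^2$, we have $|f|\ge|a^3-b^3|-(a+b)|w|^2$. Therefore
$$f_0+\tfrac12|f|\ge\tfrac12ab(a+b)+|w|^4,$$
and both sides vanish when $ab=0$ and $w=0$. Again $X(0)=\{0\}$, (3.1) holds, and $p(u)=-|u|/2$.

Here $\lambda C=y\sum w_i^3$. A subspace of codimension $r$ contains a vector with at least $n-r$ nonzero coordinates $w_i$. At that vector the Hessian of $\sum w_i^3$ has rank at least $n-r$. If the cubic vanishes on the subspace, this rank is at most $2r$, so $r\ge n/3$. For $n>192$, the only third-order multiplier is therefore $(1,0)$, up to a positive factor.

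The multipliers in saddle points of the quadratic augmented Lagrangian are proximal subgradients of $p$ [1, Theorem 3]. Their limits are $\pm\frac12$, and neither is a third-order multiplier. Hence the convexification in $\partial p(u)$ is essential to Corollary 4. The example also shows that Theorem 2(b) is false with third-order multipliers in place of homological ones.

**Example 3: Theorem 2(b) does not extend to $\partial p(u)$.** Let $X=R$ and $f(x)=x$, let $g$ be the indicator of $\{0\}$, and let $f_0(x)=x^2\sin(1/x)$ with $f_0(0)=0$. Take $u=0$. For $y_0\ge0$, $y\ne0$ and small $\varepsilon$, the descent set of $(y_0,y)$ is locally the interval $\{yx<0\}$. Thus there are no singular homological multipliers and $\Theta(0)=\{0\}$, in agreement with $p'(0)=0$. But $\partial p(0)=[-1,1]$. The homological multipliers at $u$ control the directional marginal values at $u$, whereas Clarke's set also records slopes at neighboring parameters.
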